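# Cost-Per-Action Mechanisms for Rapidly Changing Utilities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under Cost-Per-Action (CPA) billing, an advertiser pays out of profits that only she observes. Nazerzadeh, Saberi and Vohra gave a prior-free CPA mechanism for utilities that change slowly enough to be tracked by occasional free samples. We study utilities that may change at any speed.

We assume a known horizon $T$ and utilities in $[0,1]$ driven by independent, stationary, finite Markov chains. An advertiser sees her state only when her ad is shown, and she need not know her chain. We give a mechanism that uses no knowledge of the chains and never charges more in a period than the utility reported in that period. In every Bayes–Nash equilibrium it obtains a quarter of the welfare of the optimal dynamic allocation policy, up to an additive $\tilde O(T^{3/4})$. Misreporting is worth at most $O(T^{3/4})$ to an advertiser. The hidden factors are polynomial in the numbers of advertisers and states, and do not depend on mixing times.

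We also show that, unless NP ⊆ BPP, no polynomial-time procedure guarantees $7/8$ of the optimum up to such an error, even with honest advertisers and known chains.

**Categories and Subject Descriptors:** J.4 [Social and Behavioral Sciences]: Economics; F.2.0 [Analysis of Algorithms and Problem Complexity]: General

**General Terms:** Economics, Algorithms, Theory

**Keywords:** Dynamic Mechanism Design, Cost-Per-Action, Price of Anarchy, Restless Bandits

## 1. INTRODUCTION

A publisher can bill for impressions, for clicks, or for the sales that follow. The last option, CPA, protects the advertiser from paying for traffic that turns out to be worthless. It also leaves the publisher dependent on her account of what happened.

Nazerzadeh, Saberi and Vohra [15] showed how to manage this dependence without a prior. Their mechanism gives away a vanishing fraction of the impressions, estimates each advertiser's utility from her reports, and sells the other impressions to the advertiser with the highest estimate. Their guarantees require all the estimates to become accurate, so expected utilities must move slowly.

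Demand for ads often does not. A product may sell in short bursts, which its advertiser can detect only by running the ad. With many such advertisers, a good allocation spends a constant fraction of all impressions looking for bursts. Serving the highest estimate can then lose a factor proportional to the number of advertisers, even if they are honest [12]. Exploration becomes a scarce good, and the mechanism has to decide who gets it.

Can a publisher who knows nothing about the dynamics allocate well in such a market? Can it do so while billing only out of reported profits? We answer both questions positively, up to a constant factor in welfare, for independent stationary Markov utilities. The guarantee holds in every equilibrium, including equilibria supported by threats.

### 1.1 Model

As in [15], one item is available in each period, and an agent discovers her utility only if she receives the item. Her utility is a function of a hidden state, which evolves whether or not she is served. Receiving the item shows her this state. We seek four properties.

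1. No payment exceeds the utility reported in the same period.
2. An agent loses little by reporting truthfully, whatever the others do.
3. Every equilibrium achieves a constant fraction of the optimal dynamic welfare, up to a sublinear term.
4. The rules do not depend on the distribution of the utilities.

The main difficulty is that an item is valuable partly for what it reveals, and that information pays off only if the agent can obtain later items. A rival who notices her activity can deny her those items. The threat of doing so costs nothing if it is never carried out.

Our mechanism is a version of the waterfall used in display advertising. Each agent names one price per item for the whole horizon, and each item is offered to the agents in decreasing order of price. The analysis rests on three observations.

- Since the order is fixed, an agent is invisible to everyone who can block her.
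- By lowering her bid, an agent reveals to some rivals that she is no longer ahead of them. The mechanism secretly excludes agents at random, so this also happens in equilibrium. A threat against her is then sometimes carried out, and it produces revenue.
- An agent who has been blocked needs only one item to resume her plan, however long the interruption.

Unlike in [15], the agents bid once and decide which offers to accept. Their reports are used only for billing.

### 1.2 Related Work

The dynamic pivot mechanism of Bergemann and Välimäki [3] and the mechanism of Athey and Segal [1] have efficient truthful equilibria. They need the laws of the utilities and an optimal allocation policy. Csóka [7] avoids a designer's prior by asking agents to report their distributions.

Kandasamy et al. [13] extend learning from reported utilities to general outcome spaces. Braverman et al. [4] and Ben Yahmed et al. [2] study bandit arms that can withhold rewards. The positive results of these papers concern distributions that are fixed over time.

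Shen, Wang and Zuo [17], Chassang and Kapon [6], and Braverman, Schneider and Weinberg [5] design repeated mechanisms under ex-post participation or limited liability. Our credit limit follows the credit accounts of [17] and the treatment of unpaid transfers in [6]. The benchmarks in this line of work do not account for the information that an allocation produces.

Without incentives, our problem is a restless bandit problem [19]. Guha, Munagala and Shi [12] give a $(2+\epsilon)$-approximation for known bursty two-state chains and extend it to a class of monotone bandits. Like them, we decompose the optimum into single-agent plans in the manner of Whittle [19].

Kleinberg, Waggoner and Weyl [14] show that descending auctions have good equilibria when bidders can pay to inspect an item. In our model the only way to inspect is to win, and the information then decays. Selling items in sequence by first-price auctions can lose a linear factor in equilibrium even without learning [11].

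We borrow the uniformly random deviation bid from the analysis of all-pay auctions by Syrgkanis and Tardos [18]. Random absence of bidders is used by Feldman et al. [10] for a different purpose, to limit influence on prices. Our bound on the cost of learning uses the information-theoretic method of Russo and Van Roy [16]. We know of no earlier mechanism with all four properties above for general Markov utilities.

## 2. DEFINITIONS AND NOTATION

There are $n$ agents and $T\ge2$ periods. Agent $i$ has a type $\theta_i$ from a finite set, and states $X_{i1},\dots,X_{iT}$ from a set of size at most $m$. Given $\theta_i$, the states form a time-homogeneous Markov chain started from a stationary distribution. The chain may be periodic or reducible. Her utility in period $t$ is $u_{it}=u_i(X_{it})\in[0,1]$.

Types and states are independent across agents. Initially agent $i$ knows only a signal $s_i$, which is a function of $\theta_i$. The signal may reveal all of her type or none of it. The agents share a prior. The mechanism knows only $n$ and $T$.

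Let $x_{it}$ indicate that $i$ receives item $t$. In that case she observes $X_{it}$, reports $r_{it}\in[0,1]$, and pays $p_{it}$. Her profit and the welfare are

$$U_i=E\Big[\sum_t (x_{it}u_{it}-p_{it})\Big],\qquad W=E\Big[\sum_{i,t}x_{it}u_{it}\Big].$$

**Definition 1.** A strategy of agent $i$ is *truthful* if $r_{it}=u_{it}$ whenever $x_{it}=1$. A profile of possibly randomized strategies is an *$\varepsilon$-equilibrium* if no agent can raise her profit by more than $\varepsilon$ by changing her strategy.

Every Bayes–Nash equilibrium is a $0$-equilibrium. We measure the first three properties as follows.

**Individual Rationality:** A mechanism is *individually rational in each period* if $0\le p_{it}\le x_{it}r_{it}$ always holds.

**Incentive Compatibility:** A mechanism is *$\Delta$-truthful* if, against any strategies of the others, each agent has a truthful strategy whose profit is at least that of any other strategy minus $\Delta$.

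**Efficiency:** Consider a planner who knows all the types, chooses the recipient of each item, and then sees the recipient's state. Let $\mathrm{OPT}$ be the largest welfare this planner can achieve. The planner can simulate any mechanism and any strategies, so $W\le \mathrm{OPT}$. The benchmark in [15] also conditions on utilities that nobody observed, and is in general unattainable when utilities change quickly.

## 3. PROPOSED MECHANISM

The mechanism has one parameter, the exclusion probability $\delta\in(0,1)$. Let

$$H=\lceil T^{1/4}\rceil,\quad K=\lceil T/H\rceil,\quad \eta=\min\{\tfrac12,\,T^{-1/4}\ln T\},\quad D=2H+H\sqrt{6K\ln T}.$$

Time is divided into $K$ blocks of $H$ periods, the last possibly shorter. The rules appear in Figure 1, where $d_i$ is the debt of agent $i$ and $D$ is her credit limit.

```
Each agent i submits a sealed bid b_i in {0, 1/T, ..., 1}.  Set d_i ← 0.
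Admit each agent independently with probability 1 − δ.
Rank the admitted agents by decreasing bid, breaking ties by index.
For each block, independently:
    With probability η, explore:
        Choose one of the n agents uniformly at random.
        Give her all items of the block, and collect nothing.
    Otherwise, exploit.  In each period t of the block:
        Offer the item, in rank order, to the admitted agents
        with d_i ≤ D, until one accepts.
        If agent i accepts and then reports r_it:
            p_it ← min{ r_it , d_i + b_i }
            d_i  ← d_i + b_i − p_it
```

**Figure 1: Mechanism $\mathcal M_\delta$**

An agent is told whether she is admitted and, at the start of each block, whether it is an explore block. Beyond this she sees only her own offers, items, states and payments.

The mechanism is individually rational in each period by construction, and no debt ever exceeds $D+1$. Let $C\le T$ be the total *charge*, that is, the sum of the recipients' bids over all accepted offers. The total payment is at least $C-n(D+1)$.

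Let $S$ be the admitted set. Fix all types, all states and all random choices other than $S$, and call the resulting execution *run $S$*.

**Lemma 1.** *Fix the strategies of the agents other than $i$, and let $i\notin S$. Whatever strategy $i$ uses, the agents ranked above her in run $S\cup\{i\}$ accept the same items as in run $S$.*

*Proof.* These agents occupy the top ranks, in the same order, in both runs. Whether one of them receives an offer depends only on the exploration schedule, her own debt, and the decisions of the agents above her. By induction on time, and on rank within a period, each of them has the same observations and takes the same actions in both runs. □

Fix the others' strategies and a bid $b$ for agent $i$. Let $A$ be the set of exploit periods in which $i$ is admitted and no agent above her accepts. By Lemma 1, $A$ does not depend on her later actions. Her *environment* consists of $A$, her admission, and the exploration schedule. For fixed $b$, it is independent of her type and states.

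### 3.1 Sufficient Conditions

We compare agent $i$ with an *ideal agent* who faces the same environment, revealed period by period. The ideal agent is told $\theta_i$ after bidding, may take the item in any period of $A$, and pays $b$ for it at once. Let $\Phi_i(s,b)$ be her optimal expected profit from exploit periods, given $s_i=s$, and let

$$\Phi_i=E\big[\max_b\Phi_i(s_i,b)\big].$$

Let $F_i$ be the expected utility of the free items of agent $i$. It does not depend on any strategy.

The first condition says that each agent can recover a proportional part of her contribution to the optimum from any set of periods.

**(C1)** There are numbers $0\le V_i(s)\le N_i(s)$ with

$$\sum_iE[V_i(s_i)]\ge \mathrm{OPT},\qquad \sum_iE[N_i(s_i)]\le T,$$

and for each $i$ and $s$ there is a rule with the following property. The rule is told $\theta_i$, is shown an arbitrary fixed set $A$ one period at a time, and takes items only in $A$. Given $s_i=s$, it takes at most $N_i(s)+1$ items in expectation, and their expected total utility is at least $V_i(s)|A|/T$.

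The second condition bounds the cost of the credit limit and of not knowing one's type.

**(C2)** Against any strategies of the others, each agent $i$ has a truthful strategy with profit at least $F_i+\Phi_i-\Lambda$.

Write $a_i=E[N_i(s_i)]/T$ for the share of agent $i$. Let $Y=\sum_{i\notin S}a_i\le1$ be the total share of the excluded agents.

**Theorem 2.** *Suppose (C1) and (C2) hold, and let $\Delta=\Lambda+D+1$. Then $\mathcal M_\delta$ is $\Delta$-truthful, and it has a $\Delta$-equilibrium in truthful strategies. Every $\varepsilon$-equilibrium satisfies*

$$W\ \ge\ \frac{1-\delta}{2}\,\mathrm{OPT}-\frac T\delta\Pr\Big[Y>\frac{\delta}{1-\delta}\Big]-\eta T-n\Big(\Delta+\varepsilon+2+\frac1\delta\Big).$$

The idea of the proof is that an agent who bids at random either earns a fixed part of her contribution or is often blocked by high bids. In the second case those bids are charged in the runs from which she is excluded. The next lemma makes this precise.

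**Lemma 3.** *Under (C1), every strategy profile and every agent $i$ satisfy*

$$\Phi_i\ \ge\ (1-\delta)\Big(\frac12-\eta\Big)E[V_i(s_i)]-\Big(a_i+\frac1T\Big)\Big(\frac{1-\delta}{\delta}\,E[C\,\mathbf 1\{i\notin S\}]+1\Big).$$

*Proof.* Fix $s_i=s$, and write $V=V_i(s)$ and $N=N_i(s)$. For a set $S$ not containing $i$, let $C(S)$ be the total charge in run $S$. Let $Z_S(z)$ be the number of items accepted in that run by agents whose bids exceed $z$. Neither quantity depends on the type, states or strategy of $i$, and

$$\int_0^1Z_S(z)\,dz=C(S).\tag{1}$$

Suppose $V>0$, and let $v=V/(N+1)<1$. The ideal agent draws $z$ uniformly from $[0,v]$, bids the smallest multiple of $1/T$ that exceeds $z$, and follows the rule in (C1).

Condition on $z$ and on the admitted set being $S\cup\{i\}$. The agents above her bid more than $z$, so by Lemma 1 they accept at most $Z_S(z)$ items. Exploration uses $\eta T$ periods in expectation. Since $A$ is independent of her type and states, her expected profit is at least

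$$V\Big(1-\eta-\frac{E[Z_S(z)]}{T}\Big)-\Big(z+\frac1T\Big)(N+1).$$

By (1), the average of this expression over $z$ is at least

$$\Big(\frac12-\eta\Big)V-\frac{N+1}{T}\big(E[C(S)]+1\big).\tag{2}$$

If $V=0$, she earns at least (2) by declining every offer.

Multiply (2) by the probability that the admitted set is $S\cup\{i\}$, and sum over the sets $S$ not containing $i$. These probabilities add up to $1-\delta$, and each is $(1-\delta)/\delta$ times the probability that the admitted set is $S$. Averaging over $s$ gives the claim. □

**Proof of Theorem 2:** The profit of any strategy of agent $i$ is $F_i$, plus the expected sum of $u_{it}-b_i$ over her accepted offers, plus her expected final debt. The ideal agent can imitate the strategy, so the middle term is at most $\Phi_i$. The profit is therefore at most $F_i+\Phi_i+D+1$. Together with (C2), this shows that $\mathcal M_\delta$ is $\Delta$-truthful.

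If all agents are restricted to truthful strategies, the game is finite and has a mixed equilibrium. By $\Delta$-truthfulness, this profile is a $\Delta$-equilibrium of the unrestricted game.

Now take any $\varepsilon$-equilibrium. Condition (C2) gives $U_i\ge\Phi_i-\Lambda-\varepsilon$. Welfare is the sum of profits and payments, so

$$W\ \ge\ \sum_i\Phi_i+E[C]-n(\Delta+\varepsilon).\tag{3}$$

Sum Lemma 3 over the agents. Using $\eta\le\frac12$, $\mathrm{OPT}\le T$, $C\le T$ and $\sum_i(a_i+1/T)\le2n$, we get

$$\sum_i\Phi_i\ \ge\ \frac{1-\delta}{2}\,\mathrm{OPT}-\eta T-\frac{1-\delta}{\delta}E[CY]-\frac n\delta-2n.\tag{4}$$

Finally, since $CY\le T$,

$$\frac{1-\delta}{\delta}E[CY]\ \le\ E[C]+\frac T\delta\Pr\Big[Y>\frac\delta{1-\delta}\Big].$$

Substituting this and (4) into (3) cancels $E[C]$ and proves the bound. □

### 3.2 Why agents must be excluded

The guarantee fails if everyone is admitted. Let agent 1 always have utility 1, and let agent 2 always have utility 0. Both bid 1, so agent 1 ranks first. Agent 1 accepts only the first exploit item and reports truthfully. If agent 2 is offered that first item, she accepts every offer and always reports 1. Otherwise she accepts nothing.

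If agent 1 lowers her bid, she receives no offers. If she keeps it, she can gain at most an unpaid debt of $D+1$. Agent 2 has nothing to gain. The profile is thus a $(D+1)$-equilibrium with welfare at most $1+\eta T$, while $\mathrm{OPT}=T$. With $\delta>0$, agent 2 would have to pay for her threat whenever she is admitted and agent 1 is not.

## 4. MARKOV UTILITIES

We now verify both conditions in the model of Section 2.

**Lemma 4.** *Condition (C1) holds, where $V_i(s)$ and $N_i(s)$ are the expected total utility and the expected number of items of agent $i$ under an optimal policy of the planner, given $s_i=s$.*

*Proof.* The inequalities on $V_i$ and $N_i$ are immediate. Fix $i$ and $s$, and drop them from the notation. We construct the rule in three steps.

*A plan for one agent.* The agent draws the types and states of all other agents from the prior and runs the optimal policy. She *requests* the item when the policy selects her, and then supplies her own state. By independence, this plan makes $N$ requests of total utility $V$ in expectation. Given $\theta$ and her random choices, the time of each request is determined by the states seen at earlier requests.

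*Spreading the plan evenly.* Let $X_1,\dots,X_{2T}$ be a stationary path of her chain. Run the plan separately on each half, with fresh random choices. Let $w_j$ be the expected utility collected at position $j$. By stationarity, $w_{j+T}=w_j$, and the request probabilities repeat in the same way.

Draw $\sigma$ uniformly from $\{0,\dots,T-1\}$, and identify real period $t$ with position $t+\sigma$. Stationarity allows this identification. For every period $t$ we then have $E[w_{t+\sigma}]=V/T$. The window $\{\sigma+1,\dots,\sigma+T\}$ contains $N$ requests in expectation.

*Resuming after an interruption.* Condition on $\theta$, $\sigma$ and the random choices of the plans. Call the positions in $A+\sigma$ available. The agent builds a path $\tilde X$ and runs the doubled plan on it.

Let $\ell$ be the position of the last item she took, initially 0. Suppose $\tilde X$ is defined up to $\ell$, with $\tilde X_\ell=X_\ell$ if $\ell>0$. This determines the position $\tau>\ell$ of the next request, if there is one. She takes the first available position $j\ge\tau$ and sets $\tilde X_j=X_j$. She then draws $\tilde X_{\ell+1},\dots,\tilde X_{j-1}$ from the conditional law of the chain given $X_\ell$ and $X_j$, or given $X_j$ alone if $\ell=0$. After her last item, define $\tilde X$ to equal $X$.

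We claim that $\tilde X$ has the law of $X$. Consider the path that equals $\tilde X$ up to her $k$-th item and $X$ afterwards. For $k=0$ it is $X$. The event that her $k$-th and $(k+1)$-st items are at $\ell$ and $j$ depends only on the coordinates of this path up to $\ell$. On that event, the next step redraws the coordinates strictly between $\ell$ and $j$. By the Markov property, it draws them from their conditional law given all other coordinates. Each step therefore preserves the law, and the claim follows.

Let $R$ be the set of requests made on $\tilde X$. She takes an available position $j$ exactly when $R$ meets $(j^-,j]$, where $j^-$ is the previous available position, or 0 if there is none. These intervals are disjoint, and only the first can extend outside the window. Hence she takes at most $N+1$ items in expectation.

She also takes every available position in $R$, and $\tilde X$ agrees with $X$ there. Utilities are nonnegative, so her expected total utility is at least $\sum_{t\in A}E[w_{t+\sigma}]=V|A|/T$. □

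Let $I$ bound the mutual information, in nats, between $\theta_i$ and $(X_{i1},\dots,X_{iT})$ given $s_i=s$, for all $i$ and $s$. The first state and the transition counts form a sufficient statistic for $\theta_i$, and they take at most $mT^{m^2}$ values. We may therefore always take

$$I=\ln m+m^2\ln T.\tag{5}$$

If the agents know their types, we may take $I=0$.

**Lemma 5.** *Condition (C2) holds with $\Lambda=K+1+\sqrt{nHTI/\eta}$.*

Appendix A contains the proof. Our main theorem follows.

**Theorem 6.** *Let the utilities be driven by independent stationary Markov chains with at most $m$ states, as in Section 2. For some $\Delta=O(m\sqrt n\,T^{3/4})$, mechanism $\mathcal M_\delta$ is individually rational in each period, is $\Delta$-truthful, and has a $\Delta$-equilibrium in truthful strategies. Moreover:*

*(a) Every $\varepsilon$-equilibrium of $\mathcal M_{1/2}$ satisfies*

$$W\ \ge\ \tfrac14\,\mathrm{OPT}-n\varepsilon-O\big((\ln T+mn^{3/2})\,T^{3/4}\big).$$

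*(b) If some optimal policy gives each agent at most $\gamma T$ items in expectation, then every $\varepsilon$-equilibrium of $\mathcal M_\delta$ satisfies*

$$W\ \ge\ \frac{1-\delta}{2}\,\mathrm{OPT}-\frac{Te^{-2\delta^4/\gamma}+n}{\delta}-n\varepsilon-O\big((\ln T+mn^{3/2})\,T^{3/4}\big).$$

*All hidden constants are absolute.*

*Proof.* We have $H\le2T^{1/4}$ and $\eta\ge\frac13T^{-1/4}\ln T$. Both $K$ and $D$ are $O(T^{3/4})$. By (5), $I\le2m^2\ln T$, so $\sqrt{nHTI/\eta}\le m\sqrt{12n}\,T^{3/4}$. Lemmas 4 and 5 now let us apply Theorem 2 with the stated $\Delta$.

For (a), note that $\delta/(1-\delta)=1\ge Y$, so the probability in Theorem 2 is zero. For (b), we have $E[Y]\le\delta$, $\sum_ia_i^2\le\gamma$ and $\delta/(1-\delta)\ge\delta+\delta^2$. Hoeffding's inequality bounds the probability by $e^{-2\delta^4/\gamma}$. □

If the agents are ex ante identical, symmetrizing the optimal policy gives $\gamma=1/n$. With $\delta=n^{-1/5}$, the factor in (b) tends to $\frac12$ as $n$ grows, and the exponential term is $Tn^{1/5}e^{-2n^{1/5}}$.

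The truthful profile in Theorem 6 also meets the relative incentive criterion of [15]. A truthful agent earns at least $F_i=\eta T\,E[u_{i1}]/n$. For a fixed market with $E[u_{i1}]>0$, her gain from deviating is therefore $O(U_i/\ln T)=o(U_i)$.

**Remark 1.** Competition gives a revenue guarantee as well. Suppose the agents form $k$ disjoint groups, each of which has optimal welfare at least $\mathrm{OPT}'$ on its own. Take $\delta=\frac12$, apply Lemma 4 to each group, and sum Lemma 3 over all agents. This gives

$$\sum_i\Phi_i\ge k\big(\mathrm{OPT}'/4-\eta T-E[C]\big)-4n.$$

In an $\varepsilon$-equilibrium, the left side is at most $\mathrm{OPT}+n(\Lambda+\varepsilon)$. Expected revenue is thus at least $\mathrm{OPT}'/4-\mathrm{OPT}/k$, up to an additive term of the order in Theorem 6(a).

## 5. COMPUTATIONAL LIMITS

For slowly changing utilities, [15] obtains asymptotic efficiency with a very simple computation. We show that this does not extend to general Markov utilities, even without incentive constraints. We use Feige's hardness result for covering [8], in the form given by Feige, Lovász and Tetali [9].

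**Proposition 7.** *Fix constants $c,\zeta>0$. Given an integer $k$ and subsets $B_1,\dots,B_h$ of a finite set $\Omega$, each of size $|\Omega|/k$, it is NP-hard to distinguish the following cases.*

- *Yes: some $k$ of the sets partition $\Omega$.*
- *No: for every $\ell\le ck$, any $\ell$ of the sets cover at most a fraction $1-(1-1/k)^\ell+\zeta$ of $\Omega$.*

**Theorem 8.** *Fix $\kappa>0$ and a polynomial $q$. Suppose an allocation policy is given the chains, observes the true state of each recipient, runs in time polynomial in its input size and $T$, and on every instance has expected welfare at least*

$$\tfrac78\,\mathrm{OPT}-q(n,m)\,T^{1-\kappa}.$$

*Then NP ⊆ BPP.*

In the reduction, each agent has demand on a periodic pattern of times, but only during rare active spells. Finding an active agent uses up items, so the planner must cover time with few patterns. The details are in Appendix B.

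Theorem 8 applies to any mechanism that runs in polynomial time together with the agents' strategies. In particular, it covers direct mechanisms that are told the chains truthfully. It does not rule out a simple mechanism whose equilibria are better but hard to compute.

## 6. DISCUSSION AND OPEN PROBLEMS

**Multiple Slots.** Suppose each period has $L$ identical items and an agent can use at most one. Let the offers continue until $L$ agents accept. An agent is now blocked only when $L$ agents above her accept. Counting such periods by $Z_S(z)$, we get $\int Z_S(z)\,dz\le C(S)/L$ in place of (1), while the shares $a_i$ add up to at most $L$. The two changes cancel. Theorem 6(a) holds with its additive term multiplied by at most $L$.

**Agents Who Do Not Optimize.** An agent who never overstates her utility has nonnegative profit, whatever else she does. If some agents behave arbitrarily within this restriction and the rest play $\varepsilon$-best responses, the same proof gives Theorem 6(a) with the optimum taken over the latter agents.

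**Open Problems.** We do not know the best constant achievable in every equilibrium. We have also not shown that equilibria of $\mathcal M_\delta$ can be computed efficiently. It would be valuable to obtain a constant factor in polynomial time from reports alone, with no bids or acceptance decisions. Finally, our proof uses stationarity to spread each plan evenly over time. It covers reflected random walks on a bounded range in steady state, at any speed. It does not cover the unbounded Brownian motions of [15].

## APPENDIX

## A. PROOF OF LEMMA 5

Fix agent $i$, the others' strategies and $s_i=s$, and drop the index $i$. All probabilities below are conditional on $s$.

The agent bids a maximizer $b$ of $\Phi(s,b)$ and reports truthfully. At the start of block $k$, she chooses an adaptive acceptance rule for that block. She chooses it to maximize, given everything she has seen, the expectation of

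$$Q_k=\sum_{t\text{ accepted in block }k}(u_t-b).$$

In an explore block, $Q_k=0$. We first analyze this strategy with the credit limit removed.

*Comparison with the ideal agent.* Let $\pi$ be an optimal rule of the ideal agent for bid $b$. We bound $E[Q_k]$ from below by describing one acceptance rule available in block $k$. For the analysis, condition on the whole environment, which does not change the law of $(\theta,X)$. Blocks that do not meet $A$ contribute nothing to either agent. Otherwise, let $t$ be the first period of $A$ in the block, and let $X^+$ be the states in the block after $t$.

Suppose first that the agent knew $\theta$. She could accept at $t$, draw a fictitious past from the law of $(X_1,\dots,X_{t-1})$ given $(\theta,X_t)$, and run $\pi$ on this past and the environment she has observed. She could then follow $\pi$ to the end of the block. By the Markov property, the fictitious past and the real future have the correct joint law. Her expected profit in the block would be at least that of $\pi$ minus 1, since the only extra item is the one at $t$.

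The actual agent does the same with a substitute $\tilde\theta$. Let $G_k$ be the states she saw in her explore blocks before block $k$. She draws $\tilde\theta$ from the conditional law of $\theta$ given $(G_k,X_t)$.

Write $\mathcal I$ for mutual information. The relative entropy of the law of $(\theta,G_k,X_t,X^+)$ with respect to the law of $(\tilde\theta,G_k,X_t,X^+)$ is $\mathcal I(\theta;X^+\mid G_k,X_t)$. By the chain rule, this is at most

$$J_k=\mathcal I(\theta;\ \text{all states in block }k\mid G_k).$$

By Pinsker's inequality, the two laws are within total variation distance $\sqrt{J_k/2}$. Profit in a block lies in an interval of length $H$, so using $\tilde\theta$ costs at most $H\sqrt{J_k/2}$. Averaging over the environment and summing over blocks,

$$\sum_kE[Q_k]\ \ge\ \Phi(s,b)-K-H\sum_kE\big[\sqrt{J_k/2}\big].\tag{6}$$

The number $J_k$ depends only on the exploration schedule before block $k$. For every schedule, the chain rule shows that the sum of $J_k$ over her own explore blocks is at most $I$. Block $k$ is one of these with probability $\eta/n$, independently of $J_k$. Hence $\sum_kE[J_k]\le nI/\eta$. By Cauchy–Schwarz and $K\le2T/H$, the last term in (6) is at most

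$$H\sqrt{KnI/(2\eta)}\ \le\ \sqrt{nHTI/\eta}.$$

*The credit limit.* With truthful reports, each accepted item changes her debt from $d$ to $\max\{0,d+b-u_t\}$. Her debt is therefore the largest sum of $b-u_t$ over the items accepted in some interval, possibly empty, that ends at the present time.

She can always decline every offer in a block, so $Q_k$ has nonnegative conditional expectation given her past. Also $|Q_k|\le H$. By Azuma's inequality, the sum of $Q_k$ over a given range of consecutive blocks is below $-H\sqrt{6K\ln T}$ with probability at most $T^{-3}$. There are at most $T^2$ ranges. Every interval consists of such a range and at most two partial blocks. With probability at least $1-1/T$, her debt thus never exceeds $D$.

On this event the credit limit has no effect, and her profit from exploit periods is at least $\sum_kQ_k$. Otherwise that profit is still nonnegative, while $\sum_kQ_k\le T$. Restoring the limit therefore lowers the bound (6) by at most 1. Averaging over $s$ and adding the free items gives (C2). □

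## B. PROOF OF THEOREM 8

Fix a small rational constant $\alpha>0$. Apply Proposition 7 with $c=\ln(1/\alpha)$ and $\zeta=\alpha^2/c$. We may assume $k\ge1/\alpha$, since instances with bounded $k$ can be solved by enumeration.

*Patterns.* Choose a uniformly random function $f:\mathbb Z_M\to\Omega$, and let $P_j=f^{-1}(B_j)$. If $M$ is a large enough polynomial in $k$ and $h$, then with probability at least $0.99$ both of the following hold.

(i) $|P_j|\ge(1-\alpha)M/k$ for all $j$.

(ii) In the No case, for every $\ell$, any $\ell$ translates of patterns cover at most a fraction $1-e^{-\ell/k}+3\alpha$ of $\mathbb Z_M$.

Claim (i) follows from a Chernoff bound. Claim (ii) is trivial for $\ell>ck$. Otherwise, fix $\ell$ translates and group them by their shift. Different groups cover a given point independently, because they use different values of $f$.

A group of $g\le\alpha k$ translates misses the point with probability at least $1-g/k\ge e^{-(1+\alpha)g/k}$. There are at most $c/\alpha$ larger groups. Each of them, of size $g$, misses the point with probability at least $(1-1/k)^g-\zeta\ge e^{-(1+\alpha)g/k}-\zeta$. The point is thus uncovered with probability at least

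$$e^{-(1+\alpha)\ell/k}-\alpha\ \ge\ e^{-\ell/k}-2\alpha.$$

One value of $f$ affects at most $ck$ points. By McDiarmid's inequality, the covered fraction exceeds its mean by $\alpha$ with probability at most $\exp(-2\alpha^2M/(ck)^2)$. A union bound over at most $(hM+1)^{ck}$ families proves (ii). Fix an $f$ satisfying (i) and (ii).

*Agents.* Let $\beta=\alpha/(2kM)$, $p=2k\beta=\alpha/M$ and $J=\lceil c/\beta\rceil$. For each $j$, create $2JM$ agents of class $j$.

The state of an agent consists of a clock in $\mathbb Z_M$ and a flag. Her clock reads $t+\varphi$ in period $t$, where the phase $\varphi$ is uniform. Her flag is initially on with probability $p$. In each later period it is redrawn from this distribution with probability $\beta$. Her utility is 1 if the flag is on and the clock is in $P_j$, and 0 otherwise.

These chains are stationary, $m=2M$, and $n=2hJM$. Let $T\ge(n+J+M+2k/\beta)/\alpha$.

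*The Yes case.* The planner serves every agent once to learn the phases, and then waits $J$ periods. The patterns of the $k$ partitioning sets divide the remaining periods among their classes. Let $T_j$ be the number of periods of class $j$.

With probability at least $1-e^{-J/4}\ge1-\alpha$, class $j$ has $J$ agents of phase 0. Condition on this event. In the periods of class $j$, the planner cycles through these agents, keeping each until her flag is seen off. Call this a turn.

At the start of a turn, the agent has not been observed for at least $J$ periods. Her flag is therefore on with conditional probability at least $(1-\alpha)p$. For each $a\ge1$, it is not redrawn in the next $aM$ periods with probability at least $(1-\beta M)^a$. If turns may run past $T$, the conditional expected utility of each turn is thus at least

$$(1-\alpha)\,p\,|P_j|\sum_{a\ge1}(1-\beta M)^a\ \ge\ 2(1-\alpha)^3.$$

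The expected utility collected after $T$ is at most $2/\beta$, since each observation ends the turn with probability at least $\beta/2$.

Let $W_j$ be the expected utility in the $T_j$ periods. Each turn has one period of zero utility, so at least $T_j-W_j$ turns start in expectation. Hence

$$W_j+2/\beta\ \ge\ 2(1-\alpha)^3(T_j-W_j).$$

This gives $W_j\ge\frac23(1-\alpha)^3T_j-2/\beta$. Removing the conditioning and summing over the $k$ classes, we get $\mathrm{OPT}\ge(\frac23-O(\alpha))T$.

*The No case.* Tell the planner all phases, and tell it whenever a flag is redrawn, without revealing the result. This can only help. Let $\mathcal G_t$ be the set of agents whose flag was seen on before period $t$ and has not been redrawn since. Any other agent has her flag on with conditional probability at most $p$.

Let $w_t$ be the probability that item $t$ goes to a member of $\mathcal G_t$ and yields utility 1. Define

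$$w=\frac1T\sum_tw_t,\qquad y=\frac1{kT}\sum_tE|\mathcal G_t|.$$

The welfare is at most $(w+p)T$. We have $\mathcal G_1=\emptyset$ and

$$E|\mathcal G_{t+1}|\le(1-\beta)E|\mathcal G_t|+p(1-w_t).$$

Summing over $t$ gives $y\le2(1-w)$.

In the $M$ periods starting at $t$, no new agent is found on, except with probability at most $pM=\alpha$. If none is found, the periods counted by $w_t,\dots,w_{t+M-1}$ lie in the translated patterns of the members of $\mathcal G_t$. Setting $w_{t'}=0$ for $t'>T$, we get from (ii) that

$$\sum_{t'=t}^{t+M-1}w_{t'}\ \le\ M\big(1-E[e^{-|\mathcal G_t|/k}]+4\alpha\big).$$

Sum over $t$, and use Jensen's inequality and $M\le\alpha T$. The result is

$$w\ \le\ 1-e^{-y}+5\alpha\ \le\ 1-e^{-2(1-w)}+5\alpha.$$

The function $z-e^{-2z}$ has derivative at least 1 and is negative at $z=0.426$. Taking $z=1-w$ gives $w\le0.574+5\alpha$. Therefore $\mathrm{OPT}\le(0.574+6\alpha)T$.

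*Conclusion.* Choose $T$ polynomially large, so that also $q(n,m)T^{-\kappa}\le\alpha$. In the Yes case, the assumed policy has expected welfare at least $(\frac7{12}-O(\alpha))T$, and $\frac7{12}>0.583$. For small $\alpha$, this exceeds the bound in the No case by a constant multiple of $T$. A constant number of independent simulations of the policy then distinguishes the two cases with bounded error. Hence NP ⊆ BPP. □
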